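# An efficiency bound for randomized and adaptive pairwise inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized pairwise likelihood saves computation by keeping only some of its summands, each indexed by an observation and a pair of variables. We determine the best accuracy obtainable from $N$ summands. The competing procedures may choose their summands adaptively and apply arbitrary functions to the selected data, provided that they look at one pair of variables at a time and retain $o(N^{1/16})$ bits in all. For regular parametric models of fixed dimension with a positive continuous density, we find their exact local asymptotic minimax risk under bounded losses. It is the value of a finite-dimensional design problem. It is approached by assigning a graph of pairs to each observation and using an additive estimating function. In the exchangeable Gaussian model with at least three variables and a vanishing sampling parameter, Bernoulli sampling has the optimal variance if and only if the correlation is nonnegative. The bound extends to margins of any size when adaptivity is limited.

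*Keywords:* composite likelihood, Godambe information, local asymptotic minimax bound, adaptive sampling, multiparty communication.

## 1 Introduction

Pairwise likelihoods replace an intractable joint density by a product of bivariate ones (Lindsay, 1988; Varin et al., 2011). When that product is itself too costly, its factors can be sampled (Dillon and Lebanon, 2010). Mazo et al. (2024) keep each factor with probability $\pi$ and compute the resulting asymptotic variance. This describes the tradeoff between cost and accuracy for one estimator. It leaves open how much of the loss is unavoidable.

For the full likelihood, the Hájek–Le Cam bound answers such questions by comparing an estimator with all others. For composite likelihoods, optimality has been studied within classes of estimating equations (Lindsay et al., 2011; Huang and Ferrari, 2017). Such comparisons do not exclude a procedure that uses nonlinear statistics of each pair, passes results from one pair to the next, and decides along the way which summands to compute. Nor does the classical bound settle the matter, because the pairs together determine the data.

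This paper gives the exact bound for procedures of this kind, subject to a limit on the number of bits they retain. Some limit is necessary, and ours leaves ample room for maximizing a pairwise likelihood. We find that neither nonlinearity nor adaptivity improves on the best additive estimating function used with the best fixed design.

The closest statistical results concern distributed estimation. For terminals holding disjoint coordinates, the projection of the score on sums of marginal functions already appears in Amari (1989); see also Han and Amari (1998). Hadar et al. (2019) treat the interactive estimation of a correlation by two terminals. Our problem differs in two ways. Pairs overlap, so the three pairs of a triangle form a "number-on-forehead" communication problem, where the product structure behind two-party arguments is lost. Moreover, the design depends on the data, so we must control the *relative* error in the probability of each possible run of the procedure.

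For the second point we rely on ideas of Kelley and Meka (2023), Kelley et al. (2024) and Abboud et al. (2024). Wang et al. (2026) recently used the same tools to prove a relative bound for a different problem, separating quantum from classical communication. We prove the versions we need in Section D. To our knowledge, the resulting efficiency bound is new.

Section 2 defines the procedures, Section 3 states the results, and Section 4 treats the exchangeable Gaussian model. The proofs are in Sections A–D.

## 2 Procedures with a budget of summands

Let $X_1,\dots,X_n$ be independent vectors in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with density $f(\cdot;\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbf R^q$. Let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,d\}$, called margins; the main example is the family of all pairs. Write $X_i^{(a)}$ for the subvector indexed by $a\in\mathcal A$ and $f_a$ for its density. The randomized pairwise log-likelihood is proportional to
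$$\sum_{i=1}^n\sum_{a\in\mathcal A}W_i^{(a)}\log f_a(X_i^{(a)};\theta),\tag{1}$$
where the $W_i^{(a)}$ are independent Bernoulli variables with parameter $\pi$. We call $(i,a)$ a summand.

**Definition 1.** An *$(N,b)$-procedure* draws a random seed, independent of the data, and asks at most $b$ questions. A question consists of a margin $a\in\mathcal A$, a set $I\subset\{1,\dots,n\}$, and a measurable $\{0,1\}$-valued function of $(X_i^{(a)})_{i\in I}$, whose value is the answer. Each question may depend on the seed and all previous answers. The estimator $\hat\theta_n$ is a function of the seed and the answers.

Let $H_i$ be the set of margins $a$ such that $(i,a)$ was involved in some question. We call $(H_1,\dots,H_n)$ the *design*, and require that $\sum_i|H_i|\le N$.

The procedure knows the joint model, has unlimited computing power, and may reuse a summand free of charge. Evaluating (1) or its derivatives to $O(\log N)$ digits takes $O(\log N)$ questions. Thus polylogarithmically many iterations of an optimizer need only a polylogarithmic $b$. Weighted pairwise likelihoods, rank correlations and multistage designs fit in the same way. Bernoulli sampling with $n\pi\to\infty$ respects a budget $N\sim n\pi|\mathcal A|$ with probability tending to one.

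A small $b$ prevents a procedure from reading out the raw data pair by pair and then computing the full likelihood.

## 3 The efficiency bound

### 3.1 The information in a set of margins

Fix $\theta_0\in\Theta$, and write $f_0=f(\cdot;\theta_0)$ and $P$ for the corresponding law.

**Assumption 1.** Each $\mathcal X_j$ is a countable set with counting measure or an open interval with Lebesgue measure. The density $f_0$ is positive and continuous. The model is differentiable in quadratic mean at $\theta_0$, with score $s$.

Positivity and continuity hold for nonsingular Gaussian models, and for nonsingular Gaussian copulas with Poisson margins.

For $H\subset\mathcal A$, let $V_H$ consist of the functions in $L_2(P)$ of the form $c+\sum_{a\in H}\varphi_a(x^{(a)})$, with each $\varphi_a$ locally integrable. This space is closed, by Lemma A.1. Let $s_H$ be the componentwise projection of $s$ on $V_H$, and put
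$$I_H=\mathrm E\,s_Hs_H^\top .$$
This is the largest Godambe information of an estimating function built additively from the margins in $H$. In particular, $I_{\{a\}}$ is the Fisher information of $f_a$.

**Assumption 2.** The matrix $I_{\mathcal A}$ is nonsingular.

This holds whenever $S=\sum_aI_{\{a\}}$ is nonsingular.

Throughout, $d$ is fixed, $N=N_n\to\infty$, and $N/n\to\lambda\in[0,\infty)$. The case $\lambda=0$ corresponds to $\pi\to0$. Define
$$\mathcal W=\Big\{(w_H)_{H\neq\emptyset}:\ w_H\ge0,\ \sum_H w_H|H|\le1,\ \lambda\sum_Hw_H\le1\Big\},\qquad I_w=\sum_Hw_HI_H .$$
A point $w$ describes a design in which about $Nw_H$ observations receive the set $H$.

Let $\ell:\mathbf R^q\to[0,1]$ be a continuous loss with convex, symmetric sublevel sets. Let $r(J)$ be its expectation under $\mathcal N(0,J^{-1})$, and put
$$r^\star=\inf\{r(I_w):w\in\mathcal W,\ I_w\text{ nonsingular}\}.$$
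The local risk of a procedure is
$$\mathcal R_n(R)=\sup_{|h|\le R}\mathrm E_{\theta_0+h/\sqrt N}\ \ell\big(\sqrt N(\hat\theta_n-\theta_0)-h\big).$$

### 3.2 Lower bounds

The main result places no restriction on how the design is chosen.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that every margin in $\mathcal A$ has at most two elements. Every sequence of $(N,b)$-procedures with $b=o(N^{1/16})$ satisfies*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(R)\ge r^\star.\tag{2}$$

Larger margins and more questions are allowed if the data select the design from a short list.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, with $\mathcal A$ arbitrary. Consider $(N,b)$-procedures that, for each seed, can end with at most $K$ different designs. If $Kb=o(N^{1/2})$, then (2) holds.*

### 3.3 Attaining the bound

The constant $r^\star$ cannot be improved.

**Theorem 3.** *Under Assumption 1, let $w\in\mathcal W$ with $I_w$ nonsingular. There are $(N,O(\log N))$-procedures, depending on $\theta_0$ and using a fixed design, such that*
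$$\sqrt N(\hat\theta_n-\theta_0)-h_n\xrightarrow{d}\mathcal N(0,I_w^{-1})$$
*under $\theta_0+h_n/\sqrt N$, for every bounded sequence $h_n$.*

Under some additional regularity, a pilot estimate removes the dependence on $\theta_0$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold at every $\theta$, and that $s\sqrt f$ and every $s_H\sqrt f$ depend continuously on $\theta$ in $L_2$. Suppose also that some sequence of $(n,O(\log n))$-procedures is $\sqrt n$-consistent at every $\theta$. Then, for each $\epsilon>0$, a single sequence of $(N,O(\log N))$-procedures satisfies $\limsup_n\mathcal R_n(R)\le r^\star+\epsilon$ at every $\theta_0$ and for every $R$.*

For a scalar parameter the tradeoff is explicit. If $\lambda=0$, the optimal variance is asymptotically
$$\Big(N\max_{H\ne\emptyset}\frac{I_H}{|H|}\Big)^{-1}.\tag{3}$$
If $\lambda>0$, it is $1/(nF(\lambda))$, where $F$ is the least concave nondecreasing function on $[0,\infty)$ lying above the points $(|H|,I_H)$, $H\subset\mathcal A$.

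When $\pi\to0$, Theorem 3 of Mazo et al. (2024) gives, under its conditions, the asymptotic variance $|\mathcal A|S^{-1}/N$ for the maximizer of (1). This corresponds to the $w$ that puts mass $1/|\mathcal A|$ on each single pair. For a scalar parameter, it is therefore optimal exactly when $I_H/|H|\le S/|\mathcal A|$ for every nonempty $H$.

## 4 Exchangeable Gaussian model

Let $X_i$ be centered Gaussian with unit variances and an unknown common correlation $\rho\in(-1/(d-1),1)$. Let $d\ge3$ and let $\mathcal A$ be the family of all pairs. Each pair has information $I_1=(1+\rho^2)/(1-\rho^2)^2$.

**Proposition 2.** *If $\rho\ge0$, then $\max_H I_H/|H|=I_1$. If $\rho<0$, the maximum exceeds $I_1$, and it tends to infinity as $\rho\downarrow-1/(d-1)$.*

For $\rho\ge0$ and $\pi\to0$, Bernoulli sampling thus has the optimal variance (3) among all the procedures of Theorem 1. For $\rho<0$, sampling triangles is strictly better, and the relative efficiency of Bernoulli sampling can be arbitrarily small.

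The example also shows that $b$ must be restricted. Take $d=4$ and $\rho=0$, so that the bound is one unit of information per summand. Two disjoint pairs contain a whole observation, whose Fisher information is $6$. If $b$ is a large multiple of $N$, a procedure can read rounded values of these pairs and obtain nearly three units per summand.

## 5 Conclusion

Within the stated limits on $b$, the tradeoff between the number of summands and statistical accuracy is determined by the finitely many matrices $I_H$. Improving a sampling scheme amounts to choosing which pairs to evaluate together on the same observation, and how to combine them.

Three questions remain open here: whether $b=o(N)$ suffices in Theorem 1, whether unrestricted adaptivity can be allowed for larger margins, and what happens when $d$ grows with $n$. The first matters for stochastic gradient methods with very small batches, which our results do not cover.

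## A Proofs of the theorems

A *box* in $\mathcal X$ is a product of finite sets and compact intervals. Let $\mathcal D_H$ be the space of bounded measurable functions $D$ that vanish outside a box, have integral zero, and have zero marginal on every $a\in H$.

A *finite model* consists of a law $P$ with positive masses on a finite product set, a centered $\mathbf R^q$-valued function $s$, and the laws $P_h=(1+h^\top s/\sqrt N)P$ for large $N$. We also write $P_h$ for the law of the whole sample. The projections $s_H$ are defined as before, and their covariance matrices are denoted by $\bar I_H$.

Once the seed is fixed, a procedure has at most $2^b$ complete strings of answers $\tau$, called transcripts. Each transcript determines a design $(H_i(\tau))$, an estimate, and the event $A_\tau$ on which it occurs. These events partition the sample space. In a finite model, let $Q_{h,\tau}$ be the law of independent observations with
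$$X_i\sim\big(1+h^\top s_{H_i(\tau)}/\sqrt N\big)P .$$

The proofs use three lemmas, which are proved in Section C.

**Lemma A.1.** *Under Assumption 1, $V_H$ is the orthogonal complement in $L_2(P)$ of $\{D/f_0:D\in\mathcal D_H\}$.*

**Lemma A.2.** *Under Assumption 1, let $R,\eta>0$. There is a finite model with $\bar I_H\le I_H+\eta\,\mathrm{Id}$ for all $H$ and with the following property. For large $N$, every $(N,b)$-procedure yields an $(N,b)$-procedure for the finite model, with no more designs per seed, such that the two estimators, under $\theta_0+h/\sqrt N$ and $P_h$ respectively, are within $\eta$ in total variation for all $|h|\le R$.*

**Lemma A.3.** *In a finite model, under the conditions on the margins and procedures in Theorem 1 or Theorem 2,*
$$\sup_{|h|\le R}\sum_\tau|P_h(A_\tau)-Q_{h,\tau}(A_\tau)|\to0$$
*for every $R$, uniformly in the seed.*

### Proof of Theorems 1 and 2

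We use Anderson's lemma (van der Vaart, 1998, Lemma 8.5): shifting a centered Gaussian vector cannot decrease its expected loss. It implies that $r(J)$ is nonincreasing in $J$. Also,
$$|r(cJ)-r(J)|\le\omega(c),\tag{4}$$
where $\omega(c)$, the total variation distance between $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id}/c)$, tends to zero as $c\to1$.

*Choice of constants.* Fix $t>0$, and $w^0\in\mathcal W$ with $w^0_{\mathcal A}>0$. Take $\eta\in(0,1)$ so small that $2\eta\,\mathrm{Id}\le tI_{w^0}$. Let $\Pi=\mathcal N(0,\mathrm{Id}/\eta)$, write $B_R=\{|h|\le R\}$, and choose $R_0$ with $\Pi(B_{R_0})\ge1-\eta$. Put $\Lambda=\max_H\|I_H\|+2$.

We can choose $R\ge2R_0$ so that every Gaussian law $\gamma$ with precision matrix between $\eta\,\mathrm{Id}$ and $\Lambda\,\mathrm{Id}$ satisfies
$$\gamma(B_R^c)\le\eta\quad\text{or}\quad\gamma(B_{R_0})\le\eta\,\gamma(B_R).\tag{5}$$
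Indeed, let $c$ be the mean of $\gamma$. If $|c|\le R/2$, the first inequality holds for large $R$. Otherwise, translation by $Rc/(2|c|)$ maps $B_{R_0}$ into $B_R$ and multiplies the density by at least $\exp(\eta R^2/8-\Lambda RR_0/2)$, which gives the second.

Pass to the finite model of Lemma A.2, which changes the risk by at most $\eta$, and fix the seed. All error terms below are uniform in the seed and in $h\in B_R$.

*The information of a transcript.* Put $J_\tau=N^{-1}\sum_i\bar I_{H_i(\tau)}$ and $w_H=N^{-1}\#\{i:H_i(\tau)=H\}$. For large $n$ we have $w/(1+t)\in\mathcal W$, so $w'=(w+tw^0)/(1+2t)\in\mathcal W$ by convexity. Since $\sum_H w_H\le1$,
$$J_\tau+\eta\,\mathrm{Id}\le I_w+2\eta\,\mathrm{Id}\le(1+2t)I_{w'} .$$
Hence $J_\tau+\eta\,\mathrm{Id}\le\Lambda\,\mathrm{Id}$ and, by (4),
$$r(J_\tau+\eta\,\mathrm{Id})\ge r_0:=r^\star-\omega(1+2t).\tag{6}$$

*The likelihood of a transcript.* With $H_i=H_i(\tau)$, let
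$$\Delta_\tau=\frac1{\sqrt N}\sum_is_{H_i}(X_i),\qquad G_\tau=\Big\{\Big\|\frac1N\sum_is_{H_i}s_{H_i}^\top(X_i)-J_\tau\Big\|\le N^{-1/4}\Big\}.$$
These sums have at most $N$ nonzero terms, all bounded. Under $Q_{h,\tau}$, the matrix inside the norm has mean $O(N^{-1/2})$. Hoeffding's inequality therefore gives $Q_{h,\tau}(G_\tau^c)\le e^{-c\sqrt N}$ for some $c>0$ and large $N$. On $G_\tau$, a Taylor expansion gives
$$\log\frac{dQ_{h,\tau}}{dP_0}=h^\top\Delta_\tau-\tfrac12h^\top J_\tau h+O(N^{-1/4}).$$
Define
$$m_\tau(h)=\mathrm E_{P_0}\Big[\mathbf 1_{A_\tau\cap G_\tau}\exp\big(h^\top\Delta_\tau-\tfrac12h^\top J_\tau h\big)\Big].$$
Since $2^be^{-c\sqrt N}\to0$, Lemma A.3 yields
$$\sum_\tau|P_h(A_\tau)-m_\tau(h)|=o(1).\tag{7}$$

*The Bayes risk.* The measure $m_\tau(h)\Pi(dh)$ is a finite positive combination of Gaussian laws with precision $J_\tau+\eta\,\mathrm{Id}$. List the terms of all these combinations as $c_\nu\gamma_\nu$. Let $\hat h_\nu$ be the value of $\sqrt N(\hat\theta_n-\theta_0)$ on the corresponding transcript.

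We may assume that $r_0\ge\eta$, since otherwise the final bound below is trivial. Then
$$\int_{B_R}\ell(\hat h_\nu-h)\,\gamma_\nu(dh)\ge(r_0-\eta)\gamma_\nu(B_{R_0})-\eta\,\gamma_\nu(B_R).$$
In the first case of (5), the left side is at least $r_0-\eta$, by Anderson's lemma and (6). In the second case, the right side is nonpositive.

Multiply by $c_\nu$, sum over $\nu$, and use (7) on both sides. The risk integrated against $\Pi$ over $B_R$ is then at least $(r_0-\eta)\Pi(B_{R_0})-\eta-o(1)$. Averaging over the seed and returning to the original model gives
$$\liminf_n\mathcal R_n(R)\ge r^\star-\omega(1+2t)-4\eta .$$
The left side is nondecreasing in $R$, and $t$ and $\eta$ can be taken arbitrarily small. $\square$

### Proof of Theorem 3

Assign each $H$ to $\lfloor(1-\eta_n)Nw_H\rfloor$ observations, where $\eta_n\downarrow0$ slowly enough that at most $n$ observations are needed. This respects the budget.

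The statistic $T=\sum_is_{H_i}(X_i)$ can be written as $\sum_aT_a$, where $T_a$ depends only on $(X_i^{(a)}:a\in H_i)$. Ask for each coordinate of each $T_a$, rounded to an integer and reduced modulo $N$. This takes $q|\mathcal A|\lceil\log_2N\rceil$ questions. Let $\tilde T$ be the representative of the sum of these vectors in $(-N/2,N/2]^q$, and put
$$\hat\theta_n=\theta_0+I_w^{-1}\tilde T/N .$$

By passing to subsequences we may assume that $h_n\to h$. Since $\mathrm E\,s_Hs^\top=I_H$, local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7) give $T/\sqrt N\xrightarrow{d}\mathcal N(I_wh,I_w)$ under $\theta_0+h_n/\sqrt N$. In particular, $\tilde T=T+O(1)$ with probability tending to one, and the result follows. $\square$

## B Proofs of the propositions

### Proof of Proposition 1

Fix a small $\eta>0$. Compute a pilot estimate $\tilde\theta$ from the first $\lfloor\eta\min(n,N)\rfloor$ observations. Choose a finite set $\mathcal W'\subset(1-2\eta)\mathcal W$ of vectors with positive coordinates, such that each $w\in\mathcal W$ satisfies $(1-3\eta)w\le w'$ for some $w'\in\mathcal W'$. Rounding upwards on a fine grid provides one.

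Select $w\in\mathcal W'$ minimizing $r(I_w(\tilde\theta))$. Apply the procedure of Theorem 3 to fresh observations, with $\tilde\theta$ in place of $\theta_0$. For large $n$, enough observations and enough budget remain.

By contiguity, $\sqrt N(\tilde\theta-\theta_0)$ is tight under local alternatives. Conditioning on the pilot and passing to subsequences, we may treat $\tilde\theta$ as a deterministic sequence $\theta_0+O(N^{-1/2})$ and $w$ as constant. The continuity assumptions give the Lindeberg condition, local asymptotic normality along this sequence, and $I_H(\tilde\theta)\to I_H(\theta_0)$. The proof of Theorem 3 therefore gives the limit $\mathcal N(0,I_w(\theta_0)^{-1})$.

By continuity, $w$ minimizes $r(I_w(\theta_0))$ over $\mathcal W'$. By (4), this minimum is at most $r^\star+\omega(1-3\eta)$. $\square$

### Proof of Proposition 2

Let $\Sigma=(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$. The score $s$ and the functions $e_{jk}=\partial_j\partial_kf_0/f_0$ are centered quadratic forms. For symmetric $B$, we have $\mathrm E[e_{jk}X^\top BX]=2B_{jk}$.

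Call $\{j,k\}$, possibly with $j=k$, uncovered if it is contained in no pair of $H$. In that case $\partial_j\partial_k(\psi f_0)\in\mathcal D_H$ for every smooth compactly supported $\psi$. Letting such cutoffs increase to one shows that $e_{jk}\perp V_H$.

The centered forms orthogonal to all these $e_{jk}$ are those whose matrix $B$ vanishes on the uncovered entries, and they belong to $V_H$. Hence $s_H$ is the projection of $s$ on these forms. Writing $u=\sum_{j<k}B_{jk}$, we have $\mathrm E[sX^\top BX]=2u$, so
$$I_H=\max_B\frac{2u^2}{\operatorname{tr}(B\Sigma B\Sigma)},$$
where
$$\operatorname{tr}(B\Sigma B\Sigma)=(1-\rho)^2\operatorname{tr}B^2+2\rho(1-\rho)|B\mathbf 1|^2+\rho^2(\mathbf 1^\top B\mathbf 1)^2 .$$

Let $m=|H|$ and $t=\operatorname{tr}B$. The matrix $B$ has at most $m$ nonzero entries above the diagonal and at most $2m$ nonzero rows. By the Cauchy–Schwarz inequality,
$$m\operatorname{tr}B^2\ge2u^2+\tfrac12t^2,\qquad m|B\mathbf 1|^2\ge\tfrac12(2u+t)^2,\qquad m(\mathbf 1^\top B\mathbf 1)^2\ge(2u+t)^2 .$$
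The right sides are the values of the same three quantities for a matrix supported on one pair, with diagonal entries $t/2$ and off-diagonal entry $u$. If $\rho\ge0$, all three coefficients in the trace are nonnegative, so $I_H\le mI_1$.

Now let $H$ be the complete graph on $v$ variables. The score of these variables is a quadratic form, so it lies in $V_H$, and $I_H$ is their Fisher information:
$$I_H=\frac{(v-1)^2}{2(1+(v-1)\rho)^2}+\frac{v-1}{2(1-\rho)^2}.$$
For $v=3$ and $\rho<0$,
$$I_H-3I_1=\frac2{(1+2\rho)^2}-\frac3{2(1+\rho)^2}-\frac1{2(1-\rho)^2}>0,$$
because $0<1+2\rho<1+\rho<1-\rho$. Taking $v=d$ proves the last assertion. $\square$

## C Proofs of the lemmas in Section A

### Proof of Lemma A.1

By Fubini's theorem, $V_H$ is orthogonal to every $D/f_0$.

Conversely, let $\varphi\in L_2(P)$ satisfy $\int\varphi D=0$ for all $D\in\mathcal D_H$. It is locally integrable, because $f_0$ is bounded below on boxes. Choose bounded, compactly supported probability densities $u_j$ on $\mathcal X_j$, and let $E_j$ integrate the $j$th coordinate against $u_j$. Then $\varphi=\sum_{J\subset\{1,\dots,d\}}\varphi_J$, where
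$$\varphi_J=\prod_{j\in J}(1-E_j)\prod_{j\notin J}E_j\,\varphi$$
is a locally integrable function of $x^{(J)}$.

Let $J$ be nonempty and contained in no $a\in H$. For bounded, compactly supported $\psi_j$,
$$\int\varphi_J\prod_{j\in J}\psi_j=\int\varphi D,\qquad D=\prod_{j\in J}\Big(\psi_j-u_j\int\psi_j\Big)\prod_{j\notin J}u_j\in\mathcal D_H .$$
Thus $\varphi_J=0$ almost everywhere, and $\varphi\in V_H$. $\square$

### Proof of Lemma A.2

By Lemma A.1, we can choose $D_H\in\mathcal D_H^q$ with $D_H/f_0$ arbitrarily close to $s-s_H$ in $L_2(P)$. This includes $H=\emptyset$, for which $s_H=0$. Take a box of probability close to one that contains all their supports, and cut it into a fine product grid of cells.

On each cell, let $\bar f$ be the infimum of $f_0$ and $\bar D_H$ the average of $D_H$. Set both to zero outside the box. Then $\bar D_H\in\mathcal D_H^q$. As the grid is refined, $\bar f\to f_0$ uniformly on the box and $\bar D_H\to D_H$ in $L_2$.

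Put $m=\int\bar f$. The finite model lives on the set of cells, with probabilities given by $\bar f/m$ and with score $\bar D_\emptyset/\bar f$. In this model, $\bar D_H/\bar f$ is orthogonal to $V_H$. Consequently,
$$\bar I_H\le\frac1m\int_{\{\bar f>0\}}\frac{(\bar D_\emptyset-\bar D_H)(\bar D_\emptyset-\bar D_H)^\top}{\bar f},$$
and the right side can be made arbitrarily close to $I_H$.

Transform each observation from $P_h$ as follows. With probability $m$, draw each coordinate uniformly within its grid interval, leaving discrete coordinates unchanged. Otherwise, replace the observation by a draw from $(f_0-\bar f)/(1-m)$. The result has density
$$g_h=f_0+h^\top\bar D_\emptyset/\sqrt N .$$
Put all this randomness in the seed. Each new coordinate is then a function of the seed and the corresponding old coordinate. Running the original procedure on the transformed data therefore defines a procedure for the finite model, with the same bounds on summands, questions and designs.

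A procedure involves at most $N$ observations, and observations not yet involved are independent of its past. Relabelling them in order of first use expresses the law of its output as a fixed randomized transformation of the law of $N$ observations. Since squared Hellinger distance is subadditive over products, the distance to be bounded is at most
$$\sqrt N\,\Big\|\sqrt{f(\cdot;\theta_0+h/\sqrt N)}-\sqrt{g_h}\Big\|_2\le\frac R2\|s-\bar D_\emptyset/f_0\|_{L_2(P)}+o(1).$$
The right side can be made smaller than $\eta$. $\square$

### Proof of Lemma A.3

Fix a design $(H_i)$ and discard the observations with $H_i=\emptyset$, which leaves at most $N$. Call an event *admissible* if it has the form $\bigcap_{a\in\mathcal A}A_a$, where $A_a$ depends only on $(X_i^{(a)}:a\in H_i)$. Each $A_\tau$ is admissible for its own design.

*A path of elementary changes.* Label one element of each $\mathcal X_j$ by $0$. For $x\in\mathcal X$, put $J(x)=\{j:x_j\ne0\}$ and
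$$\mu_x=\bigotimes_{j\in J(x)}(\delta_{x_j}-\delta_0)\otimes\bigotimes_{j\notin J(x)}\delta_0,\qquad u_x(y)=\prod_{j\in J(x)}\mathbf 1\{y_j=x_j\}.$$
The signed measures $\mu_x$ and the functions $u_x$ form dual bases. The difference between the laws of $X_i$ under $P_h$ and $Q_{h,\tau}$ is therefore
$$\sum_xc_{ix}\mu_x,\qquad c_{ix}=N^{-1/2}\,\mathrm E\big[u_x\,h^\top(s-s_{H_i})\big].$$
The coefficients are $O(N^{-1/2})$. They vanish when $J(x)$ is empty or contained in some $a\in H_i$, because then $u_x\in V_{H_i}$.

Pass from $Q_{h,\tau}$ to $P_h$ by adding these terms one $x$ at a time, for all $i$ simultaneously. Consider one step, from $P'=\bigotimes P_i'$ to $P''=\bigotimes(P_i'+c_{ix}\mu_x)$, with $k=|J(x)|\ge1$.

Let $U$ be the uniform law on the support of $\mu_x$, identified with $\{-1,1\}^k$. Then $\mu_x=2^k\chi U$, where $\chi$ is the product of the signs. With $\eta=\frac12\min_yP(y)$ and $N$ large, there are laws $R_i$ such that
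$$P_i'=\eta U+(1-\eta)R_i,\qquad P_i''=\eta(1+t_i\chi)U+(1-\eta)R_i,\qquad t_i=2^kc_{ix}/\eta .$$

Call an observation *active* if it comes from the first component and $t_i\ne0$. Condition on the set of active observations and on the values of all the others. These variables have the same law under $P'$ and $P''$. What remains is $k$ columns of signs, which are uniform under $P'$ and have density $L=\prod_i(1+t_i\chi_i)$ under $P''$. We pad the columns to length $N$ using $t_i=0$.

Each $A_a$ ignores at least one of these columns. This is clear if $J(x)\not\subset a$. If $J(x)\subset a$, then $a\notin H_i$ for every active $i$, so $A_a$ ignores all of them. Thus admissible events become cylinder intersections in the sense of Section D.

*The setting of Theorem 1.* We may assume that $b\to\infty$. We reduce to three columns as follows.

- If $k\ge3$, condition on all but three columns. This only changes the signs of the $t_i$, and each $A_a$ ignores one of the remaining three because $|a|\le2$.
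- If $k=2$, represent the first column as the coordinatewise product of two new columns.
- If $k=1$, the event does not depend on the column, and there is nothing to prove.

Lemma D.1 now gives $P''(A)\le(1+\epsilon)P'(A)+O(e^{-b})$ for every admissible $A$. The same holds with $P'$ and $P''$ exchanged. After at most $|\mathcal X|$ steps,
$$|P_h(A_\tau)-Q_{h,\tau}(A_\tau)|\le\big((1+\epsilon)^{|\mathcal X|}-1\big)P_h(A_\tau)+O(e^{-b}).$$
Sum over the at most $2^b$ transcripts, then let $N\to\infty$ and $\epsilon\to0$.

*The setting of Theorem 2.* Fix one of the $K$ designs. Stop the procedure just before it first uses a summand outside this design. The stopped procedure partitions the sample space into at most $2^b$ admissible events, including every $A_\tau$ with the given design. Applying Lemma D.2 at each step shows that these transcripts contribute $O(b/\sqrt N)$ to the sum. The total is $O(Kb/\sqrt N)\to0$. $\square$

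## D Bounds on cylinder intersections

Apart from $N$ and $b$, the notation in this section is local. Let $\xi^1,\dots,\xi^k$ be independent and uniform on $\{-1,1\}^N$, and put
$$\chi_i=\prod_{j=1}^k\xi_i^j,\qquad L=\prod_{i=1}^N(1+t_i\chi_i).$$
A *cylinder intersection* is an intersection of $k$ sets, the $j$th of which does not depend on $\xi^j$.

**Lemma D.1.** *Let $k=3$, $\epsilon\in(0,1)$ and $C\ge1$, and let $b\to\infty$ be integers with $b=o(N^{1/16})$. For all large $N$, all $|t_i|\le C/\sqrt N$ and every cylinder intersection $A$,*
$$\mathrm E[\mathbf 1_AL]\le(1+\epsilon)\,\mathrm E\mathbf 1_A+(1+e^{C^2})e^{-b}.$$

**Lemma D.2.** *Let $b\ge1$ be an integer and $t=\max_i|t_i|\le3^{-k}/8$. For every partition into at most $2^b$ cylinder intersections $A_\tau$,*
$$\sum_\tau|\mathrm E[\mathbf 1_{A_\tau}(L-1)]|\le14\cdot3^k\,bt .$$

Two auxiliary lemmas precede the proof of Lemma D.1. Lemma D.3 and the two-level decomposition below are variants of constructions of Abboud et al. (2024). The first half of the proof of Lemma D.4 is the positivity argument of Kelley and Meka (2023) and Kelley et al. (2024).

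Put $m=3b$ and $\epsilon'=\epsilon/10$. Let $p$ be the least even integer with $p\ge m/\epsilon'$, and set
$$q=\lceil2p/\epsilon'\rceil,\qquad\delta=\frac1{2q},\qquad\delta_1=\frac{\delta^2}{100m^3},\qquad\delta_0=\frac{\delta_1}{2m}.$$
Thus $p,q=O(m)$, $1/\delta_0=O(m^6)$ and $m^{16}=o(N)$. All averages are uniform, and $|S|$ denotes the relative size of $S$ in its ambient set.

A function $g:X\times Z\to\{0,1\}$ with mean $\gamma$ is *$\delta$-spread* if its mean on every nonempty rectangle $S\times V$ is at most $\gamma(|S||V|)^{-\delta}$. Every row and column of such a function has mean at least $(1-\delta)\gamma$. To see this, apply the definition to the complement of that row or column, and use $(1-u)^{1-\delta}\le1-(1-\delta)u$.

**Lemma D.3.** *Every $g:X\times Z\to\{0,1\}$ is a sum of $\{0,1\}$-valued functions, namely a remainder of mean less than $e^{-m}$ and pieces $g_j$ supported on rectangles $R_j$. On $R_j$, the piece $g_j$ is $\delta$-spread with mean at least $e^{-m}$. Moreover, $|R_j|\ge e^{-m/\delta}$ and $\sum_j|R_j|\le m+1$. The same holds with $\delta_1$ in place of $\delta$.*

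*Proof.* While the current function has mean $\mu_j\ge e^{-m}$, choose a rectangle $R_j$ maximizing $\gamma_j|R_j|^\delta$, where $\gamma_j$ is the mean on $R_j$. Remove the restriction to $R_j$ and call it $g_j$.

Maximality shows that $g_j$ is spread and that $\gamma_j|R_j|^\delta\ge\mu_j$. Hence $\gamma_j\ge\mu_j$ and $|R_j|\ge e^{-m/\delta}$. Finally,
$$|R_j|=(\mu_j-\mu_{j+1})/\gamma_j\le\log(\mu_j/\mu_{j+1}).$$
The sizes of all rectangles but the last therefore sum to at most $m$. $\square$

**Lemma D.4.** *In the setting of Lemma D.1, let $X\times Y\times Z\subset(\{-1,1\}^N)^3$ have relative size at least $e^{-B}$, where $B=O(m^7)$. Let $g(x,z)$ and $f(y,z)$ take values in $[0,2e^m]$, with $\mathrm E_zg(x,z)=\mathrm E_zf(y,z)=1$ for all $x\in X$ and $y\in Y$. Put*
$$\alpha_g(x,x')=\mathrm E_z\,g(x,z)g(x',z),\qquad\alpha_f(y,y')=\mathrm E_z\,f(y,z)f(y',z),$$
*and suppose that $\mathrm E\alpha_g^q\le e^{2m}$ and $\mathrm E\alpha_f^q\le e^{2m}$. For large $N$, the inequality $\mathrm E_z\,fgL\le(1+\epsilon)\mathrm E_z\,fg$ holds outside a fraction $6e^{-m}$ of $X\times Y$.*

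*Proof.* Write $\alpha=\mathrm E_zfg$ and $\beta=\mathrm E_zfgL$. For every $j$,
$$\mathrm E(\alpha_g-1)^j=\mathrm E_{z^1,\dots,z^j}\Big(\mathrm E_x\prod_{l\le j}(g(x,z^l)-1)\Big)^2\ge0 .$$
The binomial expansion of $\mathrm E\alpha_g^q$ thus gives $\binom qp\mathrm E(\alpha_g-1)^p\le e^{2m}$. Hence
$$\|\alpha_g-1\|_p\le(p/q)e^{2m/p}\le\epsilon',$$
and likewise for $f$. Since $\alpha-1=\mathrm E_z(f-1)(g-1)$, expanding the $p$th power and applying the Cauchy–Schwarz inequality over $z^1,\dots,z^p$ yields
$$\|\alpha-1\|_p\le\big(\|\alpha_f-1\|_p\|\alpha_g-1\|_p\big)^{1/2}\le\epsilon'.\tag{8}$$

We next compare the $p$th moments of $\beta$ and $\alpha$. Fix $z^1,\dots,z^p\in Z$, and define on the whole cube
$$G(x)=\frac{\mathbf 1_X(x)}{|X|}\prod_lg(x,z^l),\qquad F(y)=\frac{\mathbf 1_Y(y)}{|Y|}\prod_lf(y,z^l).$$
Both are bounded by $M_0=e^B(2e^m)^p$, and $\log M_0=O(m^7)$. Write
$$\prod_l(1+t_ix_iy_iz_i^l)=a_i(1+\rho_ix_iy_i),$$
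where $a_i$ is the average of the left side over $x_iy_i=\pm1$. Then $\rho_i=\tanh\big(\sum_l\operatorname{artanh}(t_iz_i^l)\big)$, so $|\rho_i|\le\rho:=2Cp/\sqrt N$. We have
$$\mathrm E\beta^p=\mathrm E_{z^1,\dots,z^p}\Big[\prod_ia_i\cdot\mathrm E_{x,y}\,G(x)F(y)\prod_i(1+\rho_ix_iy_i)\Big],\tag{9}$$
where $x$ and $y$ now range over the whole cube.

The two-function hypercontractive inequality (O'Donnell, 2014, Chapter 10) states that
$$\mathrm E_{x,y}\,G(x)F(y)\prod_i(1+\rho x_iy_i)\le\|G\|_{1+\rho}\|F\|_{1+\rho},\qquad 0\le\rho\le1.$$
It remains true with coordinatewise correlations $|\rho_i|\le\rho$, because the additional noise is a contraction in every $L_r$ norm. The inner expectation in (9) is therefore at most
$$M_0^{2\rho}(\mathrm EG\,\mathrm EF)^{1/(1+\rho)}\le\tfrac32(1+\mathrm EG\,\mathrm EF).$$
Here we used $\rho\log M_0=O(m^8/\sqrt N)\to0$.

If the $z^l$ are uniform on the whole cube, the variables $a_i-1$ are independent and centered, with
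$$|a_i-1|\le\cosh(pt_i)-1\le C^2p^2/N .$$
By Hoeffding's inequality, $\prod_ia_i\le e^{1/4}<4/3$ except with probability $\exp(-N/(32C^4p^4))$. Restricting the $z^l$ to $Z$ multiplies this probability by at most $e^{Bp}$. The exceptional event therefore contributes at most
$$M_0^2\exp\big(C^2p^2+Bp-N/(32C^4p^4)\big)\le1$$
to (9). The average of $\mathrm EG\,\mathrm EF$ over $z^1,\dots,z^p$ is $\mathrm E\alpha^p$. Hence
$$\mathrm E\beta^p\le3+2\mathrm E\alpha^p\le5(1+\epsilon')^p .$$

By Markov's inequality, $\beta>1+3\epsilon'$ on a fraction at most $5e^{-\epsilon'p}\le5e^{-m}$. By (8), $\alpha<1-2\epsilon'$ on a fraction at most $2^{-p}\le e^{-m}$. Elsewhere $\beta\le(1+\epsilon)\alpha$. $\square$

### Proof of Lemma D.1

Write $\mathbf 1_A=f(y,z)g(x,z)h(x,y)$ with $\{0,1\}$-valued factors, and put
$$T=h\cdot\big(\min(L,e^b)-1-\epsilon\big)\le e^b .$$
Since $\mathrm E(L-e^b)_+\le e^{-b}\mathrm EL^2\le e^{C^2-b}$, it suffices to show that $\mathrm E[fgT]\le e^{-b}$.

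Keep $T$ fixed and define
$$M=\max\ |\mathcal B|^{\delta_0}\,\mathrm E_{\mathcal B}[fgT],$$
where the maximum is over all nonempty product sets $\mathcal B=X\times Y\times Z$ and all $\{0,1\}$-valued $f(y,z)$ and $g(x,z)$. We show that $M\le e^{-b}$. Suppose not, and take a maximizer. It satisfies $|\mathcal B|\ge e^{-2b/\delta_0}$.

*Decomposition.* Apply Lemma D.3 with $\delta_1$ to $f$ on $Y\times Z$, obtaining pieces $f_j$ on $Y_j\times Z_j$. For each $j$, apply it with $\delta$ to $g$ on $X\times Z_j$, obtaining pieces $g_{jl}$ on $X_{jl}\times Z_{jl}$. Let $v_{jl}$ be the relative size of $\mathcal B_{jl}=X_{jl}\times Y_j\times Z_{jl}$ in $\mathcal B$. Then
$$\mathrm E_{\mathcal B}[fgT]\le\sum_{j,l}v_{jl}\,\mathrm E_{\mathcal B_{jl}}[f_jg_{jl}T]+(m+2)e^{b-m},\tag{10}$$
with $\sum v_{jl}\le(m+1)^2$ and $v_{jl}\ge e^{-2m/\delta_1}=e^{-1/\delta_0}$.

Fix $j$ and $l$. Let $\gamma$ be the mean of $f_j$ on $Y_j\times Z_j$. Let $\zeta\ge e^{-m/\delta}$ be the relative size of $Z_{jl}$ in $Z_j$, and let $d(y)$ be the mean of $f_j(y,\cdot)$ on $Z_{jl}$. Split $Y_j$ into
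$$Y^-=\{y:d(y)<(1-\delta)\gamma\}$$
and its complement $Y^+$. Put $\kappa=m\delta_1/\delta\le\delta$, so that $\zeta^{-\delta_1}\le e^\kappa$.

*The rows of low degree.* Let $\sigma$ be the relative size of $Y^-$ in $Y_j$. Every column of $f_j$ has mean at least $(1-\delta_1)\gamma$, so $\mathrm E_yd(y)\ge(1-\delta_1)\gamma$. Spreadness on $Y^+\times Z_{jl}$ then gives
$$1-\delta_1\le\sigma(1-\delta)+(1-\sigma)^{1-\delta_1}e^\kappa\le1-\sigma\delta+\delta_1+2\kappa .$$
Hence $\sigma\le4\kappa/\delta=\sigma_0:=1/(25m^2)$.

Multiply (10) by $|\mathcal B|^{\delta_0}$. By the definition of $M$, the set $X_{jl}\times Y^-\times Z_{jl}$ then contributes at most
$$M(v_{jl}\sigma)^{1-\delta_0}\le eMv_{jl}\sigma_0^{1-\delta_0}\le3Mv_{jl}\sigma_0$$
for large $m$. These contributions sum to at most $M/2$.

*The other rows.* The set $X_{jl}\times Y^+\times Z_{jl}$ has relative size $e^{-O(m^7)}$ in the whole space. On it, divide $f_j$ and $g_{jl}$ by their row means, which are at least $e^{-m}/2$. We check the moment conditions of Lemma D.4 for the normalized functions.

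Fix $y'\in Y^+$ and $u>0$, and let
$$V=\{z\in Z_{jl}:f_j(y',z)=1\},\qquad S=\{y\in Y^+:\alpha_f(y,y')>u\}.$$
The quantity $\alpha_f(y,y')$ is the mean of $f_j(y,\cdot)$ on $V$, divided by $d(y)$. If $S$ is nonempty, the mean of $f_j$ on $S\times V$ is thus at least $u(1-\delta)\gamma$. Measuring $S$ in $Y_j$, spreadness gives
$$u(1-\delta)\le\big(|S|\,\zeta\,d(y')\big)^{-\delta_1}\le e^\delta\big(|S|\,d(y')\big)^{-\delta}.$$
It follows that $|S|\le8e^{m+1}u^{-2q}$. Since $Y^+$ is at least half of $Y_j$, integrating this tail bound gives
$$\mathrm E\alpha_f^q\le1+16e^{m+1}\le e^{2m}.$$
The same argument applies to $g_{jl}$, with $\zeta=1$ and $\delta$ in place of $\delta_1$.

By Lemma D.4, $\mathrm E_z[f_jg_{jl}T]\le0$ outside a fraction $6e^{-m}$ of $X_{jl}\times Y^+$. On that fraction it is at most $e^b$. Inserting both estimates in (10), and recalling that $m=3b$, we obtain
$$M\le M/2+\big(6(m+1)^2+m+2\big)e^{-2b}.$$
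For large $b$, this contradicts $M>e^{-b}$. $\square$

### Proof of Lemma D.2

We combine the repeated Cauchy–Schwarz argument of Babai et al. (1992) with an imaginary perturbation. Consider independent rows, each uniform on a finite product set with at least $k$ coordinates. Let $g_i$ be a real function of row $i$, with $|g_i|\le3^{-k}$ and with mean zero along each of the first $k$ coordinates. Let $\varphi_j$, $j\le k$, be real functions bounded by one in absolute value, with $\varphi_j$ not depending on column $j$. We claim that
$$\Big|\mathrm E\prod_{j\le k}\varphi_j\prod_i(1+\sqrt{-1}\,g_i)\Big|\le1.\tag{11}$$

For $k=1$, integrate over the first column. For $k>1$, apply the Cauchy–Schwarz inequality to remove $\varphi_k$. This duplicates column $k$; primes will denote evaluation at the duplicate. The square of the left side is at most an expectation involving the factors $\varphi_j\varphi_j'$, $j<k$, and the row weights
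$$(1+\sqrt{-1}\,g_i)(1-\sqrt{-1}\,g_i')=(c^2+g_ig_i')+(1-c^2)\Big(1+\sqrt{-1}\,\frac{g_i-g_i'}{1-c^2}\Big),$$
where $c=3^{-k}$.

The first term is nonnegative and has mean $c^2$, because $\mathrm E\,g_ig_i'=0$. Each row weight is therefore a convex combination of a probability density and a weight of the original form. The latter satisfies the hypotheses for $k-1$, since $2c/(1-c^2)\le3c$. Expand the convex combinations and condition on the rows that carry a probability density. The induction hypothesis proves (11).

For arbitrary signs, now let
$$\Psi(\zeta)=\sum_\tau\pm\,\mathrm E\Big[\mathbf 1_{A_\tau}\prod_i(1+\zeta t_i\chi_i/t)\Big],$$
where we may assume $t>0$. On $[-1,1]$ we have $|\Psi|\le1$, because the $A_\tau$ form a partition.

Put $\varrho=3^{-k}/2$. For complex $|\zeta|\le\varrho$, each factor is the average of the two factors obtained by replacing $\zeta$ with $2\operatorname{Re}\zeta$ and with $2\sqrt{-1}\operatorname{Im}\zeta$. The former is a probability density. Conditioning as above and applying (11) gives $|\Psi(\zeta)|\le2^b$.

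By Cauchy's estimates, on $|\zeta|\le\varrho/2$ the Taylor polynomial $\Psi_b$ of degree $b$ differs from $\Psi$ by at most $2|\zeta|/\varrho\le1$. Hence $|\Psi_b|\le2$ on $[-\varrho/2,\varrho/2]$. Bernstein's inequality for polynomials gives
$$|\Psi_b'(\zeta)|\le\frac{2b}{\sqrt{\varrho^2/4-\zeta^2}}\le\frac{5b}\varrho,\qquad\zeta\in[-\varrho/4,\varrho/4].$$
Therefore $|\Psi(t)-\Psi(0)|\le(5b+2)t/\varrho\le14\cdot3^kbt$. Choosing the signs to match those of the terms gives the lemma. $\square$
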